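\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\alg}{\texttt{Audit}}
\newcommand{\SAO}{\texttt{SAO}}
\newcommand{\IX}{\texttt{Exp3-IX}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{The best of both worlds with one test:\\
a short proof for stochastic and adversarial bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bubeck and Slivkins
that one bandit algorithm can have $\tilde O(\sqrt n)$ regret against an
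adaptive adversary and $O(\log^2 n)$ regret for stochastic rewards, both in
expectation and with high probability. Their algorithm runs several tests of
whether the rewards are stochastic. Ours runs one test, of whether an upper
confidence bound on its own regret is still small. The adversarial guarantee is
then immediate, and the stochastic guarantee follows from a bound on the second
moment of the gap of the chosen arm. Both guarantees improve on the original
ones by logarithmic factors.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem an algorithm repeatedly picks one of $K$ arms
and sees only the reward of that arm. Its performance over $n$ rounds is
measured by regret, the amount by which it falls behind the best arm. The
rewards may be independent samples from fixed distributions, or they may be set
by an adversary who watches the play. Figure~\ref{fig:game} specifies the two
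models.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
The algorithm is told $n$ and $K$, where $n\ge K\ge2$, but not the model. In
round $t=1,\dots,n$ it draws an arm $I_t\in\{1,\dots,K\}$ from a distribution
$p_t$ of its choice. It collects the coordinate $g_{I_t,t}$ of a reward vector
$g_t\in[0,1]^K$, and the other coordinates stay hidden.

\medskip
\emph{Adversarial model.} The vector $g_t$ may depend on everything that
happened before round $t$, but not on the draw of $I_t$. The regret is
\[ R_n=\max_i\sum_{t=1}^n (g_{i,t}-g_{I_t,t}). \]

\emph{Stochastic model.} The rewards are independent, and those of arm $i$ have
a fixed unknown distribution with mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and
$\Delta_i=\mu^*-\mu_i$. The regret is
\[ \oR_n=\sum_{t=1}^n\Delta_{I_t}. \]
\end{minipage}}
\caption{The two reward models.}
\label{fig:game}
\end{figure}

If the model is known, regret of order $\log n$ is achievable for stochastic
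rewards \citep{ACF02}, and regret of order $\sqrt n$ for adversarial rewards
\citep{ACFS02}. \citet{BS12} proved that little is lost when the model is
unknown. Writing $\Delta$ for the smallest positive gap $\Delta_i$, they showed
that there is an algorithm with
\[
\E[R_n]=O\big(\sqrt{nK}\,\log^{3/2}(n)\log K\big)
\qquad\text{and}\qquad
\E[\oR_n]=O\big(\tfrac K\Delta\log^2(n)\log K\big)
\]
in the respective models, and they gave high-probability versions of both
bounds. Their algorithm, \SAO, keeps two estimators for each arm and subjects
them to three consistency tests. The proof has to show that stochastic rewards
pass the tests, and also that any rewards which pass them cause little regret.

We choose a test for which the second step is automatic. This gives a much
shorter proof of a slightly stronger statement.

\begin{theorem}\label{thm:intro}
There is a bandit algorithm, \alg\ (Section~\ref{sec:alg}), whose regret
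satisfies
\begin{itemize}
\item[(a)] $\E[R_n]=O(\sqrt{nK\log n})$ in the adversarial model;
\item[(b)] $\E[\oR_n]=O(\tfrac K\Delta\log^2 n)$ in the stochastic model.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} is the high-probability version. It implies the
high-probability bounds of \citet{BS12}, including their explicit constants. As
in their result, the adversary is adaptive, $K$ is arbitrary, and several arms
may be optimal.

\xhdr{Discussion.}
What we reprove is the existence of an algorithm with both guarantees. \alg\ is
a simplification of \SAO, and we make no new claim about \SAO\ itself. The
second estimator, the three consistency tests, the bounds on how often each arm
is played, and the arm-by-arm decomposition of the adversarial regret all
disappear from the proof. Like \SAO, the algorithm can fall back on a standard
algorithm for the purely adversarial problem. Appendix~\ref{app:fallback}
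reproduces the known proof for that algorithm, so that no result is taken on
trust.

\xhdr{Related work.}
From \citet{BS12} we keep the outline of the algorithm: deactivate arms by
successive elimination \citep{EMM06} on importance-weighted estimates, resample
deactivated arms at a rate proportional to $1/t$, and switch at most once to an
adversarial algorithm. The observation that this rate preserves the accuracy of
an estimate is also theirs.

Several papers develop the testing approach. \citet{AC16} obtain $O(\log n)$
stochastic regret together with a bound on the adversarial
\emph{pseudo-regret} $\max_i\E\sum_t(g_{i,t}-g_{I_t,t})$, which is weaker than a
bound on $\E[R_n]$. One of their tests is a relative of ours: it compares the
collected reward with \emph{lower} confidence bounds on the best mean, and
further tests control the individual arms. They also make explicit that negative
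regret against a bad arm pays for sampling it rarely. \citet{LLWZZ21} prove
high-probability bounds in both models for linear bandits with a unique optimal
arm, using robust estimators, several tests and restarts. \citet{KZL22} treat
feedback graphs with a single test, which asks whether a deactivated arm has
recovered; their adversarial bound is $\tilde O(n^{2/3})$, for oblivious
adversaries.

A second line of work tunes an adversarial algorithm and needs no tests
\citep{SS14,WL18,ZS21}. The shortest analysis of this kind that we know is that
of Tsallis-INF by \citet{LO25}. These results concern pseudo-regret and do not
give Theorem~\ref{thm:intro}(a). Indeed, \citet[Theorem~2]{AC16} show that
stochastic regret $O(\log^b n)$ with $b<2$ rules out
$\E[R_n]=\tilde O(\sqrt n)$ against adaptive adversaries. So Tsallis-INF cannot
satisfy part~(a), and the exponent $2$ in part~(b) cannot be lowered.

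With full feedback an algorithm can compute its regret so far. \citet{BBY24} use
this to follow the leader until the regret crosses a threshold, and then switch
to a worst-case algorithm; see also \citet{REGK14}. Our test is a bandit version
of that rule. Our contribution is to show that an upper confidence bound can
stand in for the unobserved regret, and that no other test is then needed.

\xhdr{High-level ideas.}
The algorithm knows its own average reward exactly. In either model, importance
weighting gives it an upper confidence bound on the average reward of each arm.
It raises an alarm and switches when one of these bounds exceeds its own average
by more than about $\sqrt{K\log(n)/t}$. Until then its regret is small, whatever
the adversary does.

One might expect false alarms on stochastic rewards, because the confidence
interval of a deactivated arm stops shrinking. But an arm is deactivated only
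when its interval is shorter than its gap, so its upper confidence bound stays
below $\mu^*$ from then on. It remains to see that the algorithm itself earns
nearly $\mu^*$ per round. Its sampling distribution satisfies
$\sum_i p_{i,t}\Delta_i^2=O(K\log(n)/t)$. By Cauchy--Schwarz this keeps the
alarm silent, and after division by $\Delta$ it gives the stochastic regret
bound.

\section{Preliminaries}

Logarithms are natural. We fix a failure probability $\delta\in(0,1)$ and put
\[
L=\log(3Kn^2/\delta),\qquad r(t)=2\sqrt{KL/t}.
\]
Let $\cF_t$ be the $\sigma$-field generated by the arms and reward vectors of
the first $t$ rounds and, in the adversarial model, by $g_{t+1}$ as well. Write
$\E_t=\E[\,\cdot\mid\cF_{t-1}]$. The importance-weighted reward
$\tg_{i,t}=g_{i,t}\ind{I_t=i}/p_{i,t}$ satisfies $\E_t\tg_{i,t}=g_{i,t}$ in the
adversarial model and $\E_t\tg_{i,t}=\mu_i$ in the stochastic model. We use
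three quantities:
\begin{itemize}
\item $H_{i,t}=\frac1t\sum_{s\le t}\E_s\tg_{i,s}$, which is the average reward
of arm $i$ in the adversarial model and is $\mu_i$ in the stochastic model;
\item $\tH_{i,t}=\min\big(1,\frac1t\sum_{s\le t}\tg_{i,s}\big)$, the
algorithm's estimate of $H_{i,t}$;
\item $S_t=\sum_{s\le t}g_{I_s,s}$, the reward that the algorithm has
collected.
\end{itemize}
In the stochastic model we assume that some gap is positive, since otherwise
$\oR_n=0$. There we write $\rho_t=\E_t\Delta_{I_t}=\sum_ip_{i,t}\Delta_i$.

The fallback can be any algorithm with a high-probability adversarial bound,
such as \texttt{Exp3.P} \citep{ACFS02}. To fix constants we use \IX\
\citep{KNVM14,Neu15}. Its guarantee, in the following form, is proved in
Appendix~\ref{app:fallback}.

\begin{lemma}\label{lem:fallback}
In an adversarial game of $m\le n$ rounds, \IX\ has regret at most
$5\sqrt{nKL}$ with probability at least $1-Ke^{-L}$.
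\end{lemma}

\section{The \alg\ algorithm}\label{sec:alg}

The algorithm keeps a shrinking set $A_t$ of active arms, starting from
$A_1=\{1,\dots,K\}$. Let $\tau_i(t)$ be the last round $s\le t$ with
$i\in A_s$. Thus $\tau_i(t)=t$ while arm $i$ is active, and $\tau_i(t)$ is
constant afterwards.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm \alg.} In round $t=1,\dots,n$:
\begin{description}
\item[(Play)] Give probability $p_{i,t}=\tau_i(t)/(Kt)$ to each arm
$i\notin A_t$, and share the remaining probability equally among the arms of
$A_t$. Draw $I_t$ from $p_t$.
\item[(Deactivate)] Let
$A_{t+1}=\big\{i\in A_t:\ \tH_{i,t}\ge\max_{j\in A_t}\tH_{j,t}-4r(t)\big\}$.
\item[(Test)] Let $U_{i,t}=\tH_{i,t}+r(\tau_i(t))$ for every arm $i$. If
\begin{equation}\label{eq:alarm}
\max_{1\le i\le K} U_{i,t}-S_t/t>21\,r(t),
\end{equation}
raise the alarm: play all remaining rounds with a fresh copy of \IX.
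\end{description}
\end{minipage}}
\medskip

The set $A_t$ is never empty. Inactive arms have probability at most $1/K$, so
active arms have probability at least $1/K$. Since $\tau_i(s)/s$ is
nonincreasing in $s$, every arm $i$ satisfies
\begin{equation}\label{eq:floor}
p_{i,s}\ \ge\ \frac{\tau_i(s)}{Ks}\ \ge\ \frac{\tau_i(t)}{Kt}
\qquad\text{for all }s\le t.
\end{equation}

\begin{theorem}\label{thm:main}
In each model, with probability at least $1-\delta$, the regret of \alg\ obeys
the corresponding bound:
\[
\begin{array}{ll}
\oR_n\le 600\,KL\,(1+\log n)/\Delta &\quad\text{(stochastic model)},\\[4pt]
R_n\le 48\sqrt{nKL} &\quad\text{(adversarial model)}.
\end{array}
\]
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $\delta=1/n$: then $L=O(\log n)$, and
the failure event adds at most $1$ to the expected regret. For comparison, put
$\beta=10Kn^3/\delta$. The high-probability bound of \citet{BS12} is
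$260K(1+\log K)\log^2(\beta)/\Delta$ in the stochastic model, and exceeds
$60\sqrt{nK\log\beta}$ in the adversarial model. Our bounds are smaller for all
$n\ge K\ge2$ and all $\delta$, because $L\le\log\beta$,
$\ 1+\log n\le\frac12\log\beta$, and $300\le260(1+\log 2)$.

In Sections~\ref{sec:conc} and~\ref{sec:stoch} we study the run in which the
alarm is ignored, so that the steps Play and Deactivate continue for all $n$
rounds. With the same randomness, the true run agrees with this one up to and
including the round of the first alarm.

\subsection{Concentration inequalities}\label{sec:conc}

We use one standard inequality, an elementary form of the martingale bound of
\citet{Fre75}.

\begin{lemma}\label{lem:chernoff}
Let $X_s\in[0,1]$ be $\cF_s$-measurable for $s=1,\dots,t$, and put
$X=\sum_sX_s$ and $M=\sum_s\E_sX_s$. For each fixed $\lambda\in(0,1]$, with
probability at least $1-2e^{-L}$,
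\[ |X-M|\le\lambda M+L/\lambda. \]
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, and $X_s^2\le X_s$, we have
$\E_se^{\pm\lambda X_s}\le\exp\big((\pm\lambda+\lambda^2)\E_sX_s\big)$. Hence
$\E\exp\big(\pm\lambda(X-M)-\lambda^2M\big)\le1$. Apply Markov's inequality for
each sign.
\end{proof}

The next lemma says that an estimate keeps the accuracy it had when its arm was
last active.

\begin{lemma}\label{lem:estimates}
In either model, with probability at least $1-2Kn^2e^{-L}$,
\begin{equation}\label{eq:conf}
|\tH_{i,t}-H_{i,t}|\le r(\tau_i(t))\qquad\text{for all arms $i$ and rounds $t$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, $t$ and an integer $u$ with $KL<u\le t$, and let $q=u/(Kt)$. The
variables $X_s=q\,\tg_{i,s}\ind{p_{i,s}\ge q}$, $s\le t$, lie in $[0,1]$ and
have $M\le qt=u/K$. Lemma~\ref{lem:chernoff} with $\lambda=\sqrt{KL/u}$ gives
\[ |X-M|\le2\sqrt{Lu/K}=qt\,r(u). \]
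With the stated probability this holds for all triples $(i,t,u)$ at once. If
$\tau_i(t)>KL$, take $u=\tau_i(t)$. By \eqref{eq:floor} all the indicators
$\ind{p_{i,s}\ge q}$ equal $1$, so division by $qt$ gives
$|\frac1t\sum_{s\le t}\tg_{i,s}-H_{i,t}|\le r(u)$. Truncation at $1$ cannot
increase the error. If $\tau_i(t)\le KL$, then \eqref{eq:conf} holds because
$\tH_{i,t}$ and $H_{i,t}$ both lie in $[0,1]$.
\end{proof}

In the stochastic model we also have, with probability at least
$1-2(n+1)e^{-L}$,
\begin{equation}\label{eq:realized}
\frac{S_t}t\ge\mu^*-\frac1t\sum_{s\le t}\rho_s-r(t)\quad\text{for all }t,
\qquad\text{and}\qquad
\oR_n\le2\sum_{t\le n}\rho_t+L.
\end{equation}
The first inequality is trivial for $t<L$. For $t\ge L$ it follows from
Lemma~\ref{lem:chernoff} with $X_s=g_{I_s,s}$ and $\lambda=\sqrt{L/t}$, since
$\E_sX_s=\mu^*-\rho_s$ and $\lambda M+L/\lambda\le2\sqrt{tL}\le t\,r(t)$. The
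second is Lemma~\ref{lem:chernoff} with $X_s=\Delta_{I_s}$ and $\lambda=1$.

\subsection{Analysis in the stochastic model}\label{sec:stoch}

Assume \eqref{eq:conf} and \eqref{eq:realized}. They fail with total probability
at most $(2Kn^2+2n+2)e^{-L}\le\delta$. We begin with the usual analysis of
successive elimination.

\begin{lemma}\label{lem:gaps}
For every arm $i$ and round $t$:
\begin{itemize}
\item[(a)] if $i\notin A_t$, then $\Delta_i>2r(\tau_i(t))$;
\item[(b)] $\tau_i(t)\,\Delta_i^2\le145KL$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=\tau_i(t)$. By \eqref{eq:conf}, $|\tH_{j,s}-\mu_j|\le r(s)$ whenever
$j\in A_s$. If $i\notin A_t$, then $\tH_{j,u}-\tH_{i,u}>4r(u)$ for some
$j\in A_u$, so $\Delta_i\ge\mu_j-\mu_i>2r(u)$. This proves (a), and shows that
optimal arms are always active.

Part (b) is trivial if $u=1$. Otherwise arm $i$ survived round $u-1$, in which
an optimal arm was active, so $\Delta_i\le6r(u-1)$. This says that
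$(u-1)\Delta_i^2\le144KL$. Add $\Delta_i^2\le1\le KL$.
\end{proof}

Part (b) gives the second-moment bound:
\begin{equation}\label{eq:moment}
\sum_ip_{i,t}\Delta_i^2
\ \le\ \max_{i\in A_t}\Delta_i^2+\sum_{i\notin A_t}\frac{\tau_i(t)\Delta_i^2}{Kt}
\ \le\ \frac{290KL}{t}.
\end{equation}

\xhdr{The alarm is never raised.}
By \eqref{eq:conf}, $U_{i,t}\le\mu_i+2r(\tau_i(t))$. This is at most
$\mu^*+2r(t)$ for an active arm, and less than $\mu^*$ for an inactive arm by
Lemma~\ref{lem:gaps}(a). Next, \eqref{eq:moment} and Cauchy--Schwarz give
$\rho_s\le\sqrt{290KL/s}\le9r(s)$. Since $\sum_{s\le t}r(s)\le2t\,r(t)$, we get
$S_t/t\ge\mu^*-19r(t)$ from \eqref{eq:realized}. Therefore
$U_{i,t}-S_t/t\le21r(t)$ for all $i$ and $t$, and the run we have analyzed is
the true run.

\xhdr{The regret is small.}
Every gap satisfies $\Delta_i\le\Delta_i^2/\Delta$, so \eqref{eq:moment} also
gives $\rho_t\le290KL/(t\Delta)$. By \eqref{eq:realized},
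\[
\oR_n\le\frac{580KL(1+\log n)}{\Delta}+L\le\frac{600KL(1+\log n)}{\Delta}.
\]

\subsection{Analysis in the adversarial model}\label{sec:adv}

Assume \eqref{eq:conf}, so that $H_{i,t}\le U_{i,t}$. Let $\sigma$ be the round
of the alarm, or $\sigma=n$ if there is none. In every round $t<\sigma$
condition \eqref{eq:alarm} is false, and so for every arm $i$,
\[
\sum_{s\le t}(g_{i,s}-g_{I_s,s})
= tH_{i,t}-S_t
\le tU_{i,t}-S_t
\le 21\,t\,r(t)
\le 42\sqrt{nKL}.
\]
Round $\sigma$ adds at most $1$. By Lemma~\ref{lem:fallback}, applied
conditionally on the first $\sigma$ rounds, the remaining rounds add at most
$5\sqrt{nKL}$, except with probability $Ke^{-L}$. Hence $R_n\le48\sqrt{nKL}$
outside an event of probability at most $(2Kn^2+K)e^{-L}\le\delta$.
Theorem~\ref{thm:main} is proved. \qed

\appendix
\section{The fallback algorithm}\label{app:fallback}

The argument below is that of \citet{Neu15}, with simpler parameters. Let
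$\eta=\sqrt{L/(nK)}$ and define
\[
\ell_{i,t}=1-g_{i,t},\qquad
\tl_{i,t}=\frac{\ell_{i,t}\ind{I_t=i}}{p_{i,t}+\eta},\qquad
Y_{i,t}=\sum_{s\le t}\tl_{i,s},\qquad
W_t=\sum_ie^{-\eta Y_{i,t}}.
\]
\IX\ plays arm $i$ with probability $p_{i,t}=e^{-\eta Y_{i,t-1}}/W_{t-1}$.

\begin{proof}[Proof of Lemma~\ref{lem:fallback}]
The regret is at most $n$, so we may assume $KL\le n$. By definition,
$p_{i,t}\tl_{i,t}\le1$ and
$\sum_ip_{i,t}\tl_{i,t}=\ell_{I_t,t}-\eta\sum_i\tl_{i,t}$. Using
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
\[
\log\frac{W_t}{W_{t-1}}
\le-\eta\sum_ip_{i,t}\tl_{i,t}+\frac{\eta^2}2\sum_ip_{i,t}\tl_{i,t}^{\,2}
\le-\eta\,\ell_{I_t,t}+\frac{3\eta^2}2\sum_i\tl_{i,t}.
\]
Sum over $t\le m$. As $W_0=K\le e^L$ and $W_m\ge e^{-\eta Y_{j,m}}$, every arm
$j$ satisfies
\begin{equation}\label{eq:hedge}
\sum_{t\le m}\ell_{I_t,t}\le Y_{j,m}+\frac L\eta+\frac{3\eta}2\sum_iY_{i,m}.
\end{equation}
For $x=\eta\,\ell_{i,t}\ind{I_t=i}/p_{i,t}$ we have
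$\eta\tl_{i,t}\le x/(1+x)\le\log(1+x)$, and so
$\E_te^{\eta\tl_{i,t}}\le1+\eta\ell_{i,t}\le e^{\eta\ell_{i,t}}$. Hence
$\E\exp\big(\eta Y_{i,m}-\eta\sum_{t\le m}\ell_{i,t}\big)\le1$. By Markov's
inequality, with probability at least $1-Ke^{-L}$ we have
$Y_{i,m}\le\sum_{t\le m}\ell_{i,t}+L/\eta$ for all $i$. Substituting this in
\eqref{eq:hedge} bounds the regret by
\[
\frac{2L}\eta+\frac32\,\eta Kn+\frac32\,KL
=\frac72\sqrt{nKL}+\frac32\,KL\le5\sqrt{nKL}. \qedhere
\]
\end{proof}

\end{document}
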